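# Locating changes in the spectrum from a single periodogram

Claude

*Autonomous unpublished manuscript*

**Summary**

When the variance or the spectrum of a time series changes but its mean does not, the expected periodogram looks like that of a stationary series. We show that the periodogram of the whole record still locates the change, and we determine how accurately. For a change of size $\Delta$ among $T$ observations, the minimax error in the relative location is of exact order $\min\{1,\Delta^{-2}T^{-1/2}\}$. A closed-form estimator attains this order for unknown spectra and non-Gaussian data. The main result is an information inequality for the moduli of correlated Gaussian Fourier coefficients. It shows that the rate $\sqrt T$ cannot be improved for any fixed number of changes of any fixed size, even when the spectra are known. For small changes in variance we obtain local asymptotic normality and the sharp variance bound. Finally, a change in variance can be recognized as gradual only if it is spread over about $T^{2/3}$ observations.

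## 1. Introduction

The periodogram keeps the moduli of the Fourier coefficients of a record and discards their phases. Terdik, Fotopoulos and Jandhyala (2016) proposed to estimate a change-point from this summary alone. In their model both the mean and the spectrum change at an unknown fraction $\lambda$ of the record, and their estimator fits the trace that the change in mean leaves on the expected periodogram. If the means are equal, that trace disappears. The expected periodogram then shows only the mixture $\lambda f_B+(1-\lambda)f_A$ of the spectra before and after the change. This paper treats that case.

Changes in the spectrum are well understood when the record itself is available; see Picard (1985), Lavielle and Ludeña (2000), Casini and Perron (2021), Mosaferi et al. (2025) and Ng et al. (2026). These methods compare subsamples, and a fixed change can be located at rate $T$. Dwivedi and Subba Rao (2011) test stationarity with one global Fourier transform, but they use its phases. The closest work without phases is in physics. In the spirit of the intensity interferometry of Hanbury Brown and Twiss (1956), Zolotorev and Stupakov (1997) and Catravas et al. (1999) measure the duration of an incoherent pulse from the fluctuations of its power spectrum. Our estimators rest on the same idea, namely that neighbouring ordinates are correlated.

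The harder question is whether some other function of the periodogram does much better. The likelihood is an integral over about $T/2$ dependent phases, and the covariances of the Fourier coefficients are not summable. Moreover, if one of the two variances is zero, the periodogram can reveal the change-point exactly. One might therefore expect a faster rate once the ratio of the variances is large enough. We prove that this never happens at a finite ratio. We know of no earlier lower bound for this problem that improves on the bound for the complete record.

The proof borrows two tools from statistical mechanics: local Ward identities (Aizenman and Simon, 1980) and the complex rotations of McBryan and Spencer (1977). Complex rotations give only a small decay exponent, which deteriorates as the change grows. The new step is an iteration that raises any positive exponent arbitrarily close to the optimal one.

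Section 2 sets up the model and computes moments of products of ordinates. Section 3 constructs the estimators. Section 4 proves the information inequality, and Section 5 derives the optimal rates and the efficiency bound. Section 6 compares abrupt and gradual changes. Two Gaussian lemmas are collected in the Appendix.

## 2. Problem formulation and neighbouring ordinates

*2.1. The model.* Frequencies are indexed by $k\in\mathbb Z_T$. Write $\omega_k=2\pi k/T$, let $|k|$ be the distance from $k$ to $T\mathbb Z$, and put $\langle k\rangle=1+|k|$. For a real record $X_0,\dots,X_{T-1}$ define

$$Z_k=T^{-1/2}\sum_{t=0}^{T-1}X_te^{\mathrm it\omega_k},\qquad I_k=|Z_k|^2=Z_kZ_{-k}.$$

Only the periodogram $I=(I_k)$ is observed.

Let $\mathscr G(M)$ be the set of strictly stationary processes with eight moments, mean at most $M$ in absolute value, and

$$\sum_{j_1,\dots,j_{r-1}}\big(1+\max_i|j_i|\big)\,|\mathrm{cum}(X_0,X_{j_1},\dots,X_{j_{r-1}})|\le M,\qquad 2\le r\le 8 .$$

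The spectrum is normalized as $f(\omega)=\sum_j\mathrm{Cov}(X_0,X_j)e^{\mathrm ij\omega}$. It is bounded and Lipschitz. We consider $p$ change-points $0=\tau_0<\tau_1<\dots<\tau_p<\tau_{p+1}=T$ and the model

$$X_t=X^{(j)}_t,\qquad \tau_j\le t<\tau_{j+1},\tag{2.1}$$

where $X^{(0)},\dots,X^{(p)}\in\mathscr G(M)$ are independent, with spectra $f_0,\dots,f_p$. Put $\lambda_j=\tau_j/T$.

Cyclic shifts and time reversal leave $I$ unchanged. Hence the set $\{\lambda_0,\dots,\lambda_p\}\subset\mathbb R/\mathbb Z$ can be identified only up to rotation and reflection. For $p=1$ we write $\tau,\lambda,f_B,f_A$, take $\lambda\le1/2$, and measure the change by

$$\Delta^2=\frac1{2\pi}\int_{-\pi}^{\pi}(f_B-f_A)^2 .$$

Throughout, constants $C$ and $c$ do not depend on $T$.

*2.2. Moment properties.* Let $H_j(h)=T^{-1}\sum_{\tau_j\le t<\tau_{j+1}}e^{\mathrm it\omega_h}$. Then $|H_j(h)|\le\min\{1,1/(2|h|)\}$.

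**Lemma 2.1.** *Under (2.1), uniformly in the frequencies,*

$$\mathrm{cum}(Z_k,Z_l)=\sum_{j=0}^pf_j(\omega_k)H_j(k+l)+O(T^{-1}),\tag{2.2}$$

$$|\mathrm{cum}(Z_{k_1},\dots,Z_{k_r})|\le CT^{1-r/2}\langle k_1+\dots+k_r\rangle^{-1},\qquad 1\le r\le8.\tag{2.3}$$

**Proof.** By independence, each cumulant is a sum over the segments. Within segment $j$, write the $r$ times as $t+j_1,\dots,t+j_{r-1},t$. For fixed lags, the range of $t$ omits at most $2\max|j_i|$ points of the segment. The segment therefore contributes $T^{1-r/2}\{f^{(r)}H_j(k_1+\dots+k_r)+O(T^{-1})\}$. Here $f^{(r)}$ is a value of its cumulant spectrum of order $r$, and is bounded by $M$. □

For a fixed lag $h\ge1$ define

$$Y_h=T^{-1}\sum_{|k|>\sqrt T}I_kI_{k+h}.$$

The lowest frequencies are omitted so that changes in the mean do no harm. With $f_{-1}=f_p$, set

$$\alpha=\frac1{2\pi}\int\Big\{\sum_j(\lambda_{j+1}-\lambda_j)f_j\Big\}^2,\qquad G_{ij}=\frac1{2\pi}\int(f_i-f_{i-1})(f_j-f_{j-1}).$$

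**Theorem 2.1.** *Under (2.1), $E(Y_h-y_h)^2\le C/T$, where $C=C(M,p,h)$ and*

$$y_h=\alpha+\frac1{(2\pi h)^2}\sum_{i,j=0}^pG_{ij}e^{2\pi\mathrm ih(\lambda_i-\lambda_j)}.\tag{2.4}$$

*For $p=1$ this reads $y_h=\alpha+\Delta^2g_h(\lambda)$, with $g_h(\lambda)=\sin^2(\pi h\lambda)/(\pi h)^2$.*

**Proof.** Suppose first that all means are zero. By (2.3),

$$EI_kI_{k+h}=EI_k\,EI_{k+h}+|EZ_{-k}Z_{k+h}|^2+O(\langle2k+h\rangle^{-2}+T^{-1}).$$

Also,

$$\sum_jf_jH_j(h)=\frac{1}{T(1-e^{\mathrm i\omega_h})}\sum_j(f_j-f_{j-1})e^{2\pi \mathrm ih\lambda_j}.$$

Since the spectra are Lipschitz, (2.2) gives $EY_h=y_h+O(T^{-1/2})$.

The covariance of $I_kI_{k+h}$ and $I_lI_{l+h}$ is a sum of products of cumulants, taken over the partitions of the eight factors that link the two groups of four (Brillinger, 1981, Theorem 2.3.2). By (2.3), a partition with at most three blocks contributes $O(T^{-1})$. The remaining partitions are pairings, and at least two of their pairs link the groups. The covariance is thus $O(T^{-1}+\langle k-l\rangle^{-2}+\langle k+l\rangle^{-2})$, and $\mathrm{Var}\,Y_h\le C/T$.

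For general means, write each $Z_k$ as its mean plus a centred part. The means occurring in the $k$th summand are at most $m_k=C\sqrt T/\langle k\rangle$ in modulus. On $|k|>\sqrt T$ we have $m_k\le C$ and $\sum m_k^2\le C\sqrt T$. Terms containing two or more means therefore contribute $O(T^{-1/2})$ to $Y_h$ in $L^2$. A term with one mean contains a product $V_k$ of three centred factors, and (2.3) gives

$$|EV_k\overline{V_l}|\le C(\langle k-l\rangle^{-1}+\langle k+l\rangle^{-1}).$$

The squared $L^2$ norm of the contribution of these terms is at most $CT^{-2}\log T\sum m_k^2=o(T^{-1})$. □

## 3. Estimation of the change-points

Let $p=1$ and $s=\sin^2(\pi\lambda)$. Then $g_1-g_2=s^2/\pi^2$ and $g_1-g_3=s^2(8/3-16s/9)/\pi^2$. This suggests the estimator

$$\hat s=\frac32-\frac9{16}\,\frac{Y_1-Y_3}{Y_1-Y_2},\qquad\hat\lambda=\frac1\pi\arcsin\sqrt{\hat s}.\tag{3.1}$$

Here $\hat s$ is truncated to $[0,1]$, and is set to zero if $Y_1=Y_2$.

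**Theorem 3.1.** *If $p=1$ and $\epsilon\le\lambda\le1/2-\epsilon$, then $E(\hat\lambda-\lambda)^2\le C/(T\Delta^4)$, with $C=C(M,\epsilon)$.*

**Proof.** Let $e=\max_{h\le3}|Y_h-y_h|/\Delta^2$. The estimator is unchanged when each $Y_h$ is replaced by $(Y_h-\alpha)/\Delta^2$. As a function of these three numbers it equals $\lambda$ at $(g_1,g_2,g_3)(\lambda)$, and it is Lipschitz in a neighbourhood of that point, uniformly in $\lambda$. Hence $|\hat\lambda-\lambda|\le Ce$ when $e\le c$. The same inequality is trivial when $e>c$. Now apply Theorem 2.1. □

For several changes, say that $\lambda_1,\dots,\lambda_p$ are in *general position* if $\sum n_j\lambda_j\notin\mathbb Z$ for all integers $n_j$ with $0<\sum|n_j|\le6$.

**Theorem 3.2.** *Let $p$ be known, and let $\tau_j=\lfloor\lambda_jT\rfloor$ with fixed $\lambda_j$ in general position. Let the segment processes be fixed, with $G_{ij}\neq0$ for $i\ne j$. Then $\{0,\lambda_1,\dots,\lambda_p\}$ can be estimated from the periodogram, up to rotation and reflection, with error $O_P(T^{-1/2})$.*

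**Proof.** We use Prony's classical method. Put $\zeta_{ij}=e^{2\pi\mathrm i(\lambda_i-\lambda_j)}$. Rounding the $\tau_j$ changes (2.4) by $O(T^{-1})$, which we may ignore. The third differences in $h$ of $(2\pi h)^2y_h$ are

$$u_h=\sum_{i\ne j}G_{ij}(\zeta_{ij}-1)^3\zeta_{ij}^h .$$

This sum has $n=p(p+1)$ distinct nodes and nonzero amplitudes. By its Vandermonde factorization, the Hankel matrix $(u_{h+h'-1})_{h,h'\le n}$ is invertible. The coefficients of $\prod_{i\neq j}(z-\zeta_{ij})$ solve a linear system with this matrix, and the roots are simple. The nodes are therefore locally analytic functions of $u_1,\dots,u_{2n}$. Substituting $Y_h$ for $y_h$ estimates the unlabelled set $\mathcal D=\{\lambda_i-\lambda_j:i\ne j\}$ with error $O_P(T^{-1/2})$.

Now choose $p$ of the estimated differences so that, together with $0$, they form a set whose nonzero differences are closest to the estimate of $\mathcal D$ in Hausdorff distance. There are finitely many choices, and one of them fits exactly in the limit. With probability tending to one, the chosen points therefore estimate distinct $\theta_1,\dots,\theta_p\in\mathcal D$ whose pairwise differences lie in $\mathcal D$.

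By general position, two elements $\lambda_i-\lambda_j$ and $\lambda_{i'}-\lambda_{j'}$ of $\mathcal D$ have their difference in $\mathcal D$ only if $i=i'$ or $j=j'$. If one $\theta$ shared its first index with a second and its second index with a third, the latter two would share neither. So all of them share the first index, or all share the second. Thus $\{0,\theta_1,\dots,\theta_p\}$ is a rotation or reflection of the true set. □

## 4. An information inequality for the periodogram

*4.1. Statement.* In this section $X\sim N(0,S)$ and $\Gamma_{kl}=EZ_kZ_l$. Let $\mathscr S(b)$ be the convex set of covariance matrices satisfying

$$S\ge\mathrm{Id},\qquad|\Gamma_{kl}|\le b/|k+l|\quad(k+l\ne0).$$

Define $d(k,l)=\min\{|k+l|,(|2k|+|2l|)/2\}$. The second term accounts for the real coefficients at frequencies $0$ and $\pi$. For $1<\beta<2$,

$$(1+d(k,l))^{-\beta}\le\langle k+l\rangle^{-\beta}+4\langle2k\rangle^{-\beta},\qquad\sum_{k,l}(1+d(k,l))^{-\beta}\le CT.\tag{4.1}$$

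**Theorem 4.1.** *Let $1<\beta<2$ and $b\le b_0<\infty$. Let $S^0,S^1\in\mathscr S(b)$, put $A=\Gamma^1-\Gamma^0$, and let $P_s$ be the law of the periodogram when $S=(1-s)S^0+sS^1$. Then the Fisher information of $(P_s)$ at every $s\in[0,1]$, and also $\|P_1-P_0\|_{TV}^2$, are at most*

$$C\Big\{\sum_{d(k,l)=0}|A_{kl}|^2+b^2\sum_{d(k,l)>0}\frac{|A_{kl}|^2}{d(k,l)^\beta}\Big\},$$

*where $C$ depends only on $b_0$ and $\beta$.*

No smallness is required of $b_0$. For comparison, when $S$ is bounded the complete record has information of order $\sum|A_{kl}|^2$.

*4.2. Hermite coefficients.* Fix $S\in\mathscr S(b)$ and a bounded real function $F$ of the periodogram with $EF^2\le1$. Regard $F$ as a function of $X$, and set $u_S(y)=EF(X+y)$ for $y\in\mathbb R^T$. Let $z_k$ be the normalized Fourier coefficients of $y$, and put

$$D_k=T^{-1/2}\sum_te^{-\mathrm it\omega_k}\,\partial/\partial y_t,$$

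so that $D_kz_l=\mathbf 1_{k=l}$. For $x=(x_1,\dots,x_m)\in\mathbb Z_T^m$ define the symmetric array

$$a(x)=D_{x_1}\cdots D_{x_m}u_S(0).$$

The Hermite expansion of $F$ gives $EF^2=\sum_m(m!)^{-1}\|(S^{1/2})^{\otimes m}\nabla^mu_S(0)\|^2$. Since $S\ge \mathrm{Id}$ and the Fourier transform is unitary,

$$\sum_{m\ge0}\frac1{m!}\sum_{x\in\mathbb Z_T^m}|a(x)|^2\le1.\tag{4.2}$$

Along any smooth path of covariances, the heat equation for the Gaussian density reads

$$\partial_su_S=\frac12\sum_{k,l}(\partial_s\Gamma_{kl})D_kD_lu_S.\tag{4.3}$$

The theorem will thus follow from decay of $a(k,l)$. Below, $C_m$ denotes a constant depending only on $m$, $b_0$ and $\beta$. For a function $\phi$ on $\mathbb Z_T$ we write $\phi(x)=\sum_i\phi_{x_i}$.

**Lemma 4.1 (Ward identity).** *For every real odd $\phi$ and every $x$,*

$$\phi(x)a(x)=-\frac12\sum_{k,l}(\phi_k+\phi_l)\Gamma_{kl}\,a(x,k,l).\tag{4.4}$$

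**Proof.** Multiplication of the $k$th Fourier coefficient by $e^{\mathrm is\phi_k}$ defines an orthogonal map $O_s$ of $\mathbb R^T$ that preserves the periodogram. Hence $u_S(y)=u_{O_sSO_s'}(O_sy)$. Differentiating at $s=0$ and using (4.3),

$$\sum_k\phi_kz_kD_ku_S+\frac12\sum_{k,l}(\phi_k+\phi_l)\Gamma_{kl}D_kD_lu_S=0 .$$

Apply $D_{x_1}\cdots D_{x_m}$ and set $y=0$. □

*4.3. Isolated frequencies.* Represent each entry $x_i$ in $(-T/2,T/2]$. It then has a *position* $|x_i|\in[0,T/2]$ and a sign, the sign of $0$ being $+1$. An entry is *$R$-isolated* if its position is farther than $R$ from $0$, from $T/2$, and from the position of every other entry. Let $N_R(x)$ be the number of such entries.

**Lemma 4.2.** *There is $\gamma\in(0,1/5]$, depending only on $b_0$, such that for all $m$ and all $R\ge1$,*

$$\sum_{x\in\mathbb Z_T^m}R^{\gamma N_R(x)}|a(x)|^2\le C_m .$$

It is essential that $\gamma$ does not depend on $m$.

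**Proof.** By (4.2) we may assume that $R$ exceeds a large constant depending on $m$ and $b_0$. Fix $x$, and put $N=N_R(x)$ and $r=\sqrt R$. For $\eta\in(0,1/8]$, to be chosen, define

$$\chi(j)=\eta\log^+(r/\langle j\rangle),\qquad\psi_k=\sum_{x_i\ \text{isolated}}\{\chi(k+x_i)-\chi(k-x_i)\}.$$

The function $\psi$ is odd. It consists of $2N$ bumps, whose centres $\pm x_i$ are more than $R$ apart, and $\psi(x)=-N\eta\log r$. For $0\le s\le1$ consider the symmetric matrix

$$K^s_{kl}=(e^{s(\psi_k+\psi_l)}-1)\Gamma_{kl}.$$

*Step 1: the norms of $K^s$.* We have $K^s_{k,-k}=0$ and

$$|K^s_{k,-l}|\le b_0\,(e^{|\psi_k-\psi_l|}-1)/|k-l|.$$

This entry vanishes unless $k$ or $l$ is within $r$ of a centre. The entries with $|k-l|>R/4$ have sum of squares at most $C_mr^{1+4\eta}/R\le C_mR^{-1/4}$.

The remaining nonzero entries form disjoint diagonal blocks, one for each centre $k_0$. In such a block, let $u\ge v$ be the two numbers $\langle k-k_0\rangle$ and $\langle l-k_0\rangle$. The entry is zero if $u=v$ or $v>r$. Otherwise it is at most

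$$b_0\frac{(u/v)^\eta-1}{u-v}\le4b_0\eta\,u^{-3/4}v^{-1/4},$$

because $y^\eta-1\le4\eta(y^{1/4}-1)\le4\eta(y-1)y^{-3/4}$ for $y\ge1$. Each value of $\langle k-k_0\rangle$ occurs at most twice, and

$$\sum_{j\ge1}\max(i,j)^{-3/4}\min(i,j)^{-1/4}j^{-1/2}\le8\,i^{-1/2}.$$

By Schur's test, each block has operator norm at most $64b_0\eta$. Its sum of squares is at most an absolute constant times $b_0^2\eta^2\log r$. We can therefore choose $\eta$, depending only on $b_0$, so that for large $R$

$$\|K^s\|\le\tfrac14,\qquad\|K^s\|_{HS}^2\le\tfrac14N\eta\log r+1.\tag{4.5}$$

*Step 2: the complex rotation.* For a complex symmetric matrix $K$ define

$$\Phi_j(K)=\frac1{2^jj!}\sum_{y\in\mathbb Z_T^{2j}}a(x,y)K^{\otimes j}(y),\qquad\Lambda(x)=\sum_{n\ge0}\frac{2^{-n}}{n!}\sum_{y\in\mathbb Z_T^n}|a(x,y)|^2 .$$

Since $2^{-n}(m+n)!/n!\le2^mm!$, (4.2) gives $\sum_x\Lambda(x)\le2^mm!$. By the symmetry of $a$, the Cauchy–Schwarz inequality and Lemma A.1,

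$$\Big(\sum_j|\Phi_j(K)|\Big)^2\le\Lambda(x)\det(\mathrm{Id}-4KK^*)^{-1/2},\qquad\|K\|<\tfrac12.\tag{4.6}$$

Thus $\Phi=\sum_j\Phi_j$, a series of homogeneous polynomials, converges locally uniformly in this ball and may be differentiated term by term.

We claim that $e^{s\psi(x)}\Phi(K^s)$ does not depend on $s$. Let $\Psi_j$ be the sum defining $\Phi_j(K^s)$ with the factor $\psi(x)+\psi(y)$ inserted, and let $\Psi_{-1}=0$. We have $\partial_sK^s_{kl}=(\psi_k+\psi_l)(K^s_{kl}+\Gamma_{kl})$. Applying (4.4) to the terms containing $\Gamma_{kl}$ gives

$$\psi(x)\Phi_j(K^s)+\partial_s\Phi_j(K^s)=\Psi_j-\Psi_{j-1}.$$

The inserted factor is symmetric in $y$ and is $O(j)$. The estimate (4.6), applied with $\frac32K^s$, therefore shows that $\Psi_j=O(j(2/3)^j)$ as $j\to\infty$. The sum over $j$ telescopes to zero, which proves the claim.

Since $K^0=0$, we obtain $a(x)=e^{\psi(x)}\Phi(K^1)$. By (4.5), (4.6) and Lemma A.1,

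$$|a(x)|^2\le r^{-2N\eta}e^{4\|K^1\|^2_{HS}}\Lambda(x)\le e^4R^{-N\eta/2}\Lambda(x).$$

Take $\gamma=\eta/2$ and sum over $x$. □

*4.4. Raising the exponent.* Each use of (4.4) adds two frequencies. We shall show that they are usually isolated, so that the small gain in Lemma 4.2 can be collected as often as we like.

Call $0$, $T/2$ and the positions of the entries the *marks* of $x$. They divide $[0,T/2]$ into open intervals, called *gaps*. The function

$$y\mapsto\sum_i\mathrm{sgn}(x_i)\mathbf 1\{|x_i|>y\}$$

is constant on each gap, and its value is the *level* of the gap. Let $L(x)$ be the largest $L$ for which there are two gaps of different levels, both of length at least $L$. Put $L(x)=0$ if all levels agree. This happens exactly when the signs cancel at every position in $(0,T/2)$. Otherwise $L(x)\ge1/2$.

For a pair $(k,l)$, let $\ell_1,\ell_2,\ell_3\ge0$ be the successive gap lengths. If the signs differ, then $\ell_2=|k+l|$ and $L=\min\{\ell_2,\max(\ell_1,\ell_3)\}$. If they agree, $L$ is the median of the three lengths. Since $|2k|/2$ is the distance from $|k|$ to $\{0,T/2\}$, in both cases

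$$d(k,l)\le3L(k,l).\tag{4.7}$$

**Lemma 4.3.** *Let $x\in\mathbb Z_T^m$ and $L=L(x)>0$. There is a real odd $\phi$ with $|\phi(x)|\ge1$ such that the weights $w(k,l)=|(\phi_k+\phi_l)\Gamma_{kl}|^2$ satisfy the following.*

1. *$\sum_{k,l}w(k,l)\le C_mb^2$.*
2. *For $R\ge1$, the pairs for which $k$ and $l$ are not both $R$-isolated in $(x,k,l)$ have total weight at most $C_mb^2R/L$.*
3. *$\sum_{k,l}w(k,l)(1+L(x,k,l))^{-\beta}\le C_mb^2(1+L)^{-\beta}$.*

**Proof.** Among the gaps of length at least $L$, choose two consecutive ones with different levels. The closed interval $Q$ between them has length at most $mL$. Put

$$\phi_k=\mathrm{sgn}(k)\,\big(1-\mathrm{dist}(|k|,Q)/L\big)_+ .$$

The trapezoid in this formula vanishes at every mark outside $Q$, including $0$ and $T/2$. So $\phi$ is odd and $L^{-1}$-Lipschitz on $\mathbb Z_T$, and $\phi(x)$ is the difference of the two levels, a nonzero integer. The support of $\phi$ has at most $C_mL$ points, and

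$$w(k,l)\le b^2\min\{L^{-2},4|k+l|^{-2}\},\qquad\max_k\sum_lw(k,l)\le Cb^2/L .$$

The weight is symmetric and vanishes unless $k$ or $l$ lies in the support of $\phi$. Part 1 follows.

For part 2, at most $C_mR$ frequencies have a position within $R$ of a mark, and each accounts for weight at most $Cb^2/L$. In addition, at most $C_mLR$ pairs of nonzero weight have positions within $R$ of each other, and each has weight at most $b^2/L^2$.

For part 3, we claim that if $L(x,k,l)\le\ell<L/3$, then $|k|$ and $|l|$ both lie within $2\ell$ of marks of $x$. Suppose that $|k|$ does not. By assumption, all gaps of $(x,k,l)$ longer than $\ell$ have the same level. If $|l|$ were farther than $\ell$ from $|k|$, the two gaps adjacent to $|k|$ would contradict this. So the two positions are within $\ell$ of each other. The gaps on either side of the pair are then longer than $\ell$, which forces the signs of $k$ and $l$ to cancel. The levels are therefore unchanged except between $|k|$ and $|l|$. Every gap of $x$ of length at least $L$ now contains a new gap of the same level and of length at least $(L-\ell)/2>\ell$. This is again a contradiction, and the claim is proved.

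Thus at most $C_m(1+\ell)^2$ pairs have $L(x,k,l)\le\ell<L/3$. Summing over dyadic ranges and using $\beta<2$, the pairs with $L(x,k,l)<L/3$ contribute at most $C_mb^2L^{-2}(1+L)^{2-\beta}$. The other pairs are covered by part 1. □

With these weights, (4.4) and the Cauchy–Schwarz inequality give, for any positive function $V$,

$$|a(x)|^2\le\Big\{\sum_{k,l}w(k,l)V(x,k,l)\Big\}\Big\{\sum_{k,l}\frac{|a(x,k,l)|^2}{V(x,k,l)}\Big\}.\tag{4.8}$$

**Proposition 4.1.** *For every $m$ and every $1<\beta<2$,*

$$\sum_{x\in\mathbb Z_T^m}(1+L(x))^\beta|a(x)|^2\le C_m,\qquad\sum_{x\in\mathbb Z_T^m:\,L(x)>0}(1+L(x))^\beta|a(x)|^2\le C_mb^2 .$$

**Proof.** For $R\ge2$ and $n\ge0$ set

$$V_n(x)=R^{-\gamma(N_R(x)+n)}+R^{2\beta}(1+L(x))^{-\beta}.$$

We show by induction on $n$, simultaneously for all $m$, that

$$\sum_{x\in\mathbb Z_T^m}|a(x)|^2/V_n(x)\le C_{m,n},\tag{4.9}$$

with constants independent of $R$ and $T$. The case $n=0$ follows from Lemma 4.2.

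Assume (4.9) for $n$. The $x$ with $1+L(x)\le R^2$ have $V_{n+1}(x)\ge1$, and together they contribute at most $m!$. For any other $x$ we have $L(x)\ge R^2/2$. If $k$ and $l$ are both isolated in $(x,k,l)$, then $N_R(x,k,l)=N_R(x)+2$. By Lemma 4.3 the remaining pairs have weight at most $C_m/R$. For them $N_R(x,k,l)\ge N_R(x)-4$, because a new entry lies within $R$ of at most two isolated entries. Since $\gamma\le1/5$,

$$\sum_{k,l}w(k,l)R^{-\gamma N_R(x,k,l)}\le C_mR^{-\gamma N_R(x)}(R^{-2\gamma}+R^{4\gamma-1})\le C_mR^{-\gamma(N_R(x)+1)}.$$

Together with part 3 of Lemma 4.3, this gives

$$\sum_{k,l}w(k,l)V_n(x,k,l)\le C_mV_{n+1}(x).$$

Insert this in (4.8), divide by $V_{n+1}(x)$ and sum over $x$. The induction hypothesis for $m+2$ then yields (4.9) for $n+1$.

Now fix $\epsilon>0$ and an integer $n\ge2/(\gamma\epsilon)$. For $\ell\ge2^{1/\epsilon}$ take $R=\ell^\epsilon$. On the set where $1+L(x)\ge\ell$ we have $V_n(x)\le2\ell^{-\beta(1-2\epsilon)}$. Hence

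$$\sum_{x:\,1+L(x)\ge\ell}|a(x)|^2\le 2C_{m,n}\,\ell^{-\beta(1-2\epsilon)}.$$

The exponent $\beta(1-2\epsilon)$ can be made arbitrarily close to $2$, so summation over dyadic $\ell$ proves the first assertion. The second follows from the first, used for $m+2$, by (4.8) with $V=(1+L)^{-\beta}$ and part 3 of Lemma 4.3. □

**Proof of Theorem 4.1.** The Fisher information at $s$ is the supremum of $(\partial_sE_sF)^2$ over bounded functions $F$ of the periodogram with $E_sF^2\le1$. By (4.3),

$$\partial_sE_sF=\frac12\sum_{k,l}A_{kl}\,a(k,l).\tag{4.10}$$

Apply the Cauchy–Schwarz inequality, using (4.2) where $d(k,l)=0$, and using (4.7) and Proposition 4.1 where $d(k,l)>0$. For the total variation bound, take $F$ to be an indicator and integrate over $s$. □

## 5. Optimal rates and Gauss-Newton efficiency

**Theorem 5.1.**

1. *In (2.1), let the segments be centred Gaussian processes with spectra $f_j\ge1/M$. Let $P_\tau$ and $P_{\tau'}$ be the laws of the periodogram for two vectors of change-points, the spectra being the same. Then*

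$$\|P_\tau-P_{\tau'}\|_{TV}\le C(M,p)\,\max_j|\tau_j-\tau_j'|/\sqrt T.$$

2. *Let $M\ge3$, $0<\epsilon<1/4$ and $0<\delta\le1$. Let $\mathscr P(\delta)$ consist of all models (2.1) with $p=1$, $\epsilon\le\lambda\le1/2-\epsilon$ and $\Delta\ge\delta$. For large $T$, uniformly in $\delta$,*

$$\inf_{\check\lambda=\check\lambda(I)}\ \sup_{\mathscr P(\delta)}E(\check\lambda-\lambda)^2\asymp\min\Big\{1,\frac1{T\delta^4}\Big\},$$

*and the estimator (3.1) attains this order.*

**Proof.** For part 1, multiply the record by $\sqrt M$. Its covariance is block diagonal, with Toeplitz blocks bounded below by the identity. By (2.2), both covariances belong to $\mathscr S(b)$ for some $b=b(M,p)$, and

$$|A_{kl}|\le C\big(1+\max_j|\tau_j-\tau_j'|\big)/T.$$

We may assume $\tau\ne\tau'$. Theorem 4.1 and (4.1) then give the result.

In part 2 the upper bound is Theorem 3.1. For the lower bound, take independent centred normal variables with variances $2+\delta(\mathbf 1_{t<\tau}-\lambda)$. This covariance lies in $\mathscr S(\delta)$, and $\Gamma_{k,-k}=2$ whatever the value of $\lambda$. For two values $\lambda$ and $\lambda'$, the entries $A_{kl}$ vanish when $k+l=0$ and are otherwise at most $\delta|\lambda-\lambda'|$ in modulus. At most two pairs have $d(k,l)=0$ and $k+l\ne0$. Theorem 4.1 therefore gives

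$$\|P_\lambda-P_{\lambda'}\|^2_{TV}\le C(\lambda-\lambda')^2(1+T\delta^4).$$

Choose $|\lambda-\lambda'|$ to be a small multiple of $(1+T\delta^4)^{-1/2}$ and apply Le Cam's two-point bound. □

***Remarks.***

1. By part 1, no procedure based on the periodogram can reliably detect a displacement of $c\sqrt T$ observations, for small $c$. This holds at every fixed choice of the spectra, however different they are. The rate in Theorems 3.1 and 3.2 is therefore optimal at each such Gaussian model, and not only in the worst case.

2. The lower bound on the spectra cannot be dropped. Suppose that $X_t=0$ for $t\ge\tau$, where $\tau<T/2$. The sums $\sum_tX_tX_{t+j \bmod T}$ are functions of $I$. They vanish for $\tau\le j\le T/2$ and equal $X_0X_{\tau-1}$ at $j=\tau-1$. For Gaussian data $\tau$ is then recovered exactly.

We next find the exact constant when the change is small. Let the $X_t$ be independent centred normal variables with variances

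$$v_t=\sigma^2\{1+\delta(\mathbf 1_{t<\tau}-\tau/T)\}.$$

Thus $\sigma^2$ is the average variance and $\delta=(\sigma_B^2-\sigma_A^2)/\sigma^2$. Consider sequences with

$$\lambda_T=\tau_T/T\to\lambda\in(0,1/2),\qquad\delta_T\to0,\qquad\nu_T=1/(\delta_T^2\sqrt T)\to0.$$

For $\theta\in\mathbb R^2$, let $P_{T,\theta}$ be the law of the periodogram when $\tau=\tau_T+\lfloor\theta_1\nu_TT\rfloor$ and $\delta=\delta_T(1+\theta_2\nu_T)^{1/2}$. Write $\dot g_h=dg_h/d\lambda$ and

$$e_h=(\dot g_h(\lambda),g_h(\lambda))',\qquad\mathcal J_n=\frac12\sum_{h=1}^ne_he_h',\qquad\mathcal J=\lim_n\mathcal J_n .$$

To define an estimator, put $\bar I=T^{-1}\sum_kI_k$ and $\hat r_h=\sum_kI_kI_{k+h}/(T\bar I^2)-1$. Let $\tilde\lambda_n$ result from one Gauss-Newton step for the criterion

$$\sum_{h=1}^n\{\hat r_h-\kappa g_h(\lambda)\}^2,$$

started at $\hat\lambda$ of (3.1) and $\hat\kappa=\hat r_1/g_1(\hat\lambda)$. This requires no knowledge of $\sigma$ or $\delta$.

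**Theorem 5.2.** *Under $P_{T,0}$, for each $\theta$,*

$$\log\frac{dP_{T,\theta}}{dP_{T,0}}=\theta'U_T-\frac12\theta'\mathcal J\theta+o_P(1),\qquad U_T\to^LN(0,\mathcal J).$$

*Consequently, at the rate $\delta_T^2\sqrt T$, no regular estimator of the change-point based on the periodogram has asymptotic variance below*

$$\Sigma(\lambda)=(\mathcal J^{-1})_{11}=\frac{4(2-3\lambda)}{\lambda(1-2\lambda)}.$$

*This bound is sharp. For each $n\ge2$,*

$$\delta_T^2\sqrt T(\tilde\lambda_n-\lambda_T)\to^LN\big(0,(\mathcal J_n^{-1})_{11}\big),$$

*and the limiting variance tends to $\Sigma(\lambda)$ as $n\to\infty$.*

**Proof.** By scale invariance take $\sigma=1$, and write $\delta=|\delta_T|$ and $\nu=\nu_T$. Join the covariances at $0$ and $\theta$ by a segment $S^s$, $0\le s\le1$. In the notation of Lemma A.2, $\Gamma^s_{kl}=\hat v_s(k+l)$ and $\hat v_s(0)=1$, so that $\xi_k=I_k-1$ for all $s$. Moreover,

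$$\|S^s-\mathrm{Id}\|\le C\delta,\qquad2S^s\in\mathscr S(C\delta),\qquad|A_{kl}|\le C\delta\nu,\qquad A_{k,-k}=0.$$

The factor 2 only changes the constants in Section 4. Put $B_{kl}=A_{kl}\overline{\Gamma^s_{kl}}$. Then $|B_{kl}|\le CT^{-1/2}\langle k+l\rangle^{-1}$, and $\sum|B_{kl}|^2\le C$. All estimates below are uniform in $s$, and we take $\beta=3/2$.

*Step 1: the score.* Let $F$ be as in (4.10). Call $(k,l)$ exceptional if $k=l$, $2k=0$ or $2l=0$. Over the exceptional pairs, $\sum(1+d(k,l))^{-\beta}\le C$ and $\sum|B_{kl}|^2\le C/T$. By (4.7) and Proposition 4.1, they contribute $o(1)$ to (4.10).

For any other pair with $k+l\ne0$, apply (4.4) with the function $\phi$ of Lemma 4.3. Separating the two terms in which the added frequencies are $-k$ and $-l$ gives

$$a(k,l)=\overline{\Gamma^s_{kl}}\,a(k,l,-k,-l)+\rho(k,l).$$

The positions of $k$ and $l$ are distinct and lie in $(0,T/2)$, so every quadruple occurring in $\rho$ has $L>0$. Apply the Cauchy–Schwarz step (4.8) to $\rho$, with $V=(1+L)^{-\beta}$. Lemma 4.3 and the second bound of Proposition 4.1 give

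$$\sum_{k,l}(1+L(k,l))^\beta|\rho(k,l)|^2\le C\delta^4.$$

By (4.1), $|\sum A_{kl}\rho(k,l)|\le C\delta^3\nu\sqrt T=C\delta$. Hence

$$\partial_sE_sF=\frac12\sum_{k,l}B_{kl}\,a(k,l,-k,-l)+o(1).$$

The matrix $\Gamma^s$ is within $C\delta$ of $(\mathbf 1_{k+l=0})$ in operator norm. By (A.2) and (4.2), we may therefore replace $a(k,l,-k,-l)$ by $E_s[F:\!I_kI_l\!:]$. By (A.1) and (A.3), we may next replace $:\!I_kI_l\!:$ by $\xi_k\xi_l-E_s\xi_k\xi_l$. Indeed, $|\Gamma^s_{\pm k,\pm l}|\le C\delta$ unless $k=\pm l$, and the latter pairs have $\sum|B_{kl}|^2\le C/T$.

The errors are uniform in $F$. With $c_h(s)=|\hat v_s(h)|^2$, the score of the periodogram is thus, up to $o(1)$ in $L^2(P_s)$,

$$\frac T4\sum_{h\in\mathbb Z_T}\partial_sc_h(s)\,(\hat c_h-E_s\hat c_h).$$

Here $\sqrt T|\partial_sc_h|\le C/\langle h\rangle$, $\partial_sc_0=0$, and $\sqrt T\partial_sc_h\to\theta'e_h$ for fixed $h\ge1$. Define

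$$U_T=\frac{\sqrt T}2\sum_{1\le h<T/2}e_h(\hat c_h-E_0\hat c_h).$$

By (A.4) and dominated convergence, the score is $\theta'(U_T-E_sU_T)+o(1)$ in $L^2(P_s)$, and $E_sU_T=s\mathcal J\theta+o(1)$. So the score equals

$$\theta'U_T-s\,\theta'\mathcal J\theta+r_s,\qquad\sup_sE_s|r_s|\to0.\tag{5.1}$$

*Step 2: the limit law.* Under $P_{T,0}$ write $X_t=\sqrt{v_t}\,\varepsilon_t$, with standard normal $\varepsilon_t$. For fixed $h\ge1$, (A.1) and (A.3) give

$$\sqrt T(\hat c_h-E_0\hat c_h)=T^{-1/2}\sum_k:\!I_kI_{k+h}\!:+\,o_P(1).$$

Replacing $X$ by $\varepsilon$ changes the kernel of this Wick polynomial by $O(\delta)$ in norm. For $\varepsilon$, the ordinates with $0<k<T/2$ are independent standard exponentials, and $I_{-k}=I_k$. By the central limit theorem for finitely dependent sequences, the variables $\sqrt{T/2}\,(\hat c_h-E_0\hat c_h)$, $h\le n$, converge to independent standard normals. The tail of $U_T$ is controlled by (A.4). Hence $U_T\to^LN(0,\mathcal J)$.

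*Step 3: the likelihood ratio.* Let $p_s=dP_s/dP_0$ and

$$q_s=p_s\exp(-s\theta'U_T+s^2\theta'\mathcal J\theta/2).$$

By (5.1), $\partial_sq_s=q_sr_s$. For each fixed $K$, therefore,

$$E_0\big[|q_1-1|;\,|U_T|\le K\big]\le C_K\sup_sE_s|r_s|\to0.$$

Since $U_T$ is tight, $q_1\to1$ in probability. This is the stated expansion. The variance bound follows from the Hájek–Le Cam convolution theorem (van der Vaart, 1998, Chapters 8 and 9).

To evaluate the bound, note that $g_h$ and $\dot g_h$ are the Fourier coefficients of $(\lambda-|u|)_+$ and $\mathbf 1_{|u|<\lambda}$ on $[-1/2,1/2]$. Parseval's identity gives

$$\sum_{h\ge1}\dot g_h^2=\lambda(1-2\lambda),\qquad\sum_{h\ge1}g_h\dot g_h=\frac{\lambda^2(1-2\lambda)}2,\qquad\sum_{h\ge1}g_h^2=\frac{\lambda^3(2-3\lambda)}6 .$$

Inverting $\mathcal J$ yields $\Sigma(\lambda)$.

*Step 4: the estimator.* Since $\bar I=1+O_P(T^{-1/2})$ and $\hat c_h=o_P(1)$,

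$$\hat r_h=\{\hat c_h-(\bar I-1)^2\}/\bar I^2=\hat c_h+o_P(T^{-1/2}).$$

By Step 2 and (A.4), $\hat r_h/\delta^2=g_h(\lambda_T)+\nu\zeta_h$, where $(\zeta_h)_{h\le n}\to^LN(0,2\,\mathrm{Id})$. By Theorem 3.1, $(\hat\lambda,\hat\kappa/\delta^2)=(\lambda_T,1)+O_P(\nu)$. The matrix $\mathcal J_n$ is invertible, because $g_2/g_1=\cos^2(\pi\lambda)$ has nonzero derivative. A Taylor expansion of the Gauss-Newton step shows that $(\tilde\lambda_n-\lambda_T)/\nu$ is the first coordinate of

$$(2\mathcal J_n)^{-1}\sum_{h\le n}e_h\zeta_h+o_P(1).$$

This gives the stated limit. It holds along every admissible parameter sequence, so $\tilde\lambda_n$ is regular. □

***Remarks.***

1. The three sums in Step 3 also occur in Lemma A.2 of Terdik et al. (2016). Their regression function reappears here, with the lag between ordinates in place of the frequency.

2. With the complete record, a small change in variance is located with error of order $1/(T\delta^2)$; see Csörgő and Horváth (1997). Discarding the phases thus multiplies the error by a factor of order $\sqrt T$.

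## 6. Example: abrupt and gradual changes

Theorem 4.1 also limits what the periodogram can say about the shape of a change. Consider independent centred normal observations with variance profile $v$ or $v^*$. Suppose that both profiles are at least $1/M$ and have total variation at most $M$. Summation by parts, with cyclic indices, gives

$$T(1-e^{\mathrm i\omega_h})\,\hat v(h)=\sum_t(v_t-v_{t-1})e^{\mathrm it\omega_h},\tag{6.1}$$

so that $|\hat v(h)|\le M/(2|h|)$. By Theorem 4.1 and (4.1), the two laws of the periodogram satisfy

$$\|P_v-P_{v^*}\|^2_{TV}\le C\sum_{h\in\mathbb Z_T}\big(1+T\langle h\rangle^{-\beta}\big)\,|\hat v(h)-\hat v^*(h)|^2,\qquad1<\beta<2.\tag{6.2}$$

Fix positive $\sigma_B^2\ne\sigma_A^2$ and $\lambda\in(0,1)$, and let $v$ step from $\sigma_B^2$ to $\sigma_A^2$ at $\tau=\lfloor\lambda T\rfloor$. Let $v^*$ agree with $v$, except that the step is spread over $2W=o(T)$ observations:

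$$v_t^*=\sigma_B^2+(\sigma_A^2-\sigma_B^2)\frac{t-\tau+W+1/2}{2W},\qquad\tau-W\le t<\tau+W .$$

**Theorem 6.1.**

1. *If $W\le T^{2/3-\epsilon}$ for some $\epsilon>0$, then $\|P_v-P_{v^*}\|_{TV}\to0$.*
2. *If $W/T^{2/3}\to\infty$, then $\|P_v-P_{v^*}\|_{TV}\to1$.*

**Proof.** Put $w=W/T$. The difference $v-v^*$ is bounded, has sum zero, and is supported on $2W$ consecutive points. Hence

$$|\hat v(h)-\hat v^*(h)|\le C\min\{w^2|h|,1/|h|\}.$$

The right side of (6.2) is then at most $C(w+Tw^{1+\beta})$. Under the assumption of part 1, this tends to zero when $\beta$ is close enough to 2.

For part 2, let $n=\lceil10/w\rceil$ and $\kappa_h=(\sigma_B^2-\sigma_A^2)^2/\{2T\sin(\pi h/T)\}^2$. By (6.1), for $n\le h<2n$,

$$|\hat v(h)|^2=\kappa_h\{2-2\cos(\tau\omega_h)\},\qquad|\hat v^*(h)|^2\le\kappa_h\Big(1+\frac1{4wh}\Big)^2\le1.1\,\kappa_h .$$

In this range $\kappa_h\asymp n^{-2}$, and summation by parts gives $\sum_h\kappa_h\cos(\tau\omega_h)=O(n^{-2})$. Since $\hat v(0)=\hat v^*(0)$, the sum $\sum_{n\le h<2n}\hat c_h$ is the same statistic under both profiles. By (A.4), its two expectations differ by at least $c/n-Cn/T$ for large $T$, while its variances are $O(n/T)$. As $n^3/T\to0$, Chebyshev's inequality gives a test with both error probabilities tending to zero. □

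***Remarks.***

1. The periodogram locates an abrupt change to within order $T^{1/2}$ observations, yet it cannot distinguish that change from one lasting $T^{2/3-\epsilon}$ observations. Part 2 also shows that Theorem 4.1 is false for every $\beta>2$.

2. The lower bounds in this paper are proved for centred Gaussian records observed through the periodogram at the Fourier frequencies. They do not cover a zero-padded periodogram. For a change of fixed size we have determined the optimal rate but not the optimal constant.

## Appendix

**Lemma A.1.** *Let $K$ be complex symmetric with $\|K\|<1$, and let $\mathrm{Sym}$ denote symmetrization of a tensor. Then*

$$\sum_{j\ge0}\frac{(2j)!}{4^j(j!)^2}\|\mathrm{Sym}\,K^{\otimes j}\|^2=\det(\mathrm{Id}-KK^*)^{-1/2}.$$

*If $\|K\|\le1/2$, this is at most $\exp(\|K\|_{HS}^2)$.*

**Proof.** The left side is $E|\exp(\zeta'K\zeta/2)|^2$, where $\zeta$ is a standard complex normal vector. By the Takagi factorization, $K=U\mathrm{diag}(\kappa_i)U'$ with $U$ unitary and $\kappa_i$ the singular values. So we may take $K$ diagonal. The expectation then factorizes, with factors

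$$\sum_j\binom{2j}j4^{-j}\kappa_i^{2j}=(1-\kappa_i^2)^{-1/2}.$$

Finally, $(1-y)^{-1/2}\le e^y$ for $0\le y\le1/4$. □

Let $X\sim N(0,S)$. Write $:\!Z_x\!:$ for the Wick product of $Z_{x_1},\dots,Z_{x_m}$, that is, the projection of their product on the $m$th Wiener chaos. In particular, $:\!I_kI_l\!:$ corresponds to $x=(k,-k,l,-l)$. Put

$$\xi_k=I_k-EI_k,\qquad\hat c_h=T^{-1}\sum_{k\in\mathbb Z_T}\xi_k\xi_{k+h}.$$

**Lemma A.2.** *With $F$ and $a$ as in Section 4.2,*

$$E\Big|\sum_{x\in\mathbb Z_T^m}c(x):\!Z_x\!:\Big|^2\le m!\,\|S\|^m\sum_x|c(x)|^2,\tag{A.1}$$

$$E[F:\!Z_x\!:]=\sum_{y\in\mathbb Z_T^m}\Gamma_{x_1y_1}\cdots\Gamma_{x_my_m}\,a(y),\tag{A.2}$$

$$\xi_k\xi_l=\ :\!I_kI_l\!:+\sum_{i,j=\pm1}\Gamma_{ik,\,jl}:\!Z_{-ik}Z_{-jl}\!:+\,|\Gamma_{kl}|^2+|\Gamma_{k,-l}|^2.\tag{A.3}$$

*If $S=\mathrm{diag}(v_t)$ with bounded $v_t$, put $\hat v(h)=T^{-1}\sum_tv_te^{\mathrm it\omega_h}$. Then $\Gamma_{kl}=\hat v(k+l)$ and, uniformly in $h$ and in the real coefficients $\alpha_h$,*

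$$E\hat c_h=|\hat v(h)|^2+O(T^{-1}),\qquad\mathrm{Var}\Big(\sum_h\alpha_h\hat c_h\Big)\le\frac CT\sum_h\alpha_h^2.\tag{A.4}$$

**Proof.** The first three statements are the chaos isometry, Gaussian integration by parts and the product formula for Wick polynomials (Janson, 1997), written in Fourier coordinates. The mean in (A.4) follows from (A.3) and $\sum_k|\hat v(2k+h)|^2\le2\max_t v_t^2$. The variance bound follows by applying (A.1) to each random term of (A.3), using $|\Gamma_{kl}|\le\|S\|$. □
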